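# Averaged permanents of random matrix eigenvalues: a computational threshold at β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of the permanent $\mathrm{perm}(\psi_i(T_j))$ over the $N$ eigenvalues of an invariant ensemble is studied as a computational problem. The entries are nonnegative and piecewise polynomial, the weight is classical or piecewise polynomial, and the Dyson index $\beta>0$ is a fixed rational number. A sharp threshold is found at $\beta=2$. For $\beta\le2$, a randomized algorithm computes the average to any relative accuracy in polynomial time. For $\beta>2$, the average can be computed within a factor $e^{(\beta-2)N/2}$ in randomized polynomial time, but it is NP-hard to compute within $e^{c(\beta-2)N}$, where $c>0$ is an absolute constant. Hardness holds for every classical weight, including that of chaotic cavities in the symplectic class.

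*Keywords:* random matrices, nonlinear statistics, permanents, hyperdeterminants, six-vertex model, approximate counting.

## I. Introduction

The eigenvalues of an invariant ensemble of $N\times N$ random matrices have the density
$$
P(T_1,\dots,T_N)=\frac{1}{Z_\omega(\beta,N)}\,|\Delta(T)|^\beta\prod_{i=1}^N\omega(T_i),\qquad \Delta(T)=\prod_{j<k}(T_k-T_j).\tag{1}
$$
The orthogonal, unitary and symplectic classes have $\beta=1,2,4$, and (1) makes sense for every $\beta>0$. The classical weights are $e^{-x^2/2}$ on $\mathbb R$ (Gaussian), $x^{\alpha-1}e^{-x}$ on $(0,\infty)$ (Laguerre) and $x^{\alpha-1}(1-x)^{\gamma-1}$ on $(0,1)$ (Jacobi). For them, $Z_\omega$ is an explicit product of gamma functions [1].

Motivated by quantum transport in chaotic cavities [2, 3], Luque and Vivo [4] studied the average of the nonlinear statistic
$$
\mathrm{perm}(\Psi)=\sum_{\pi\in\mathfrak S_N}\prod_{i=1}^N\psi_{\pi(i)}(T_i).\tag{2}
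$$
For $\beta=2$ and arbitrary $\omega,\psi_i$, they wrote it as a hyperdeterminant. This is a sum of $N!$ determinants, which they found usable only for $N<10$. They obtained faster formulas for $\beta=1,2,4$ by restricting to monomial entries and the Jacobi weight with $\gamma=1$.

Our aim is to decide when generality and efficiency can be combined. Exact evaluation is #P-hard for every $\beta$ (Example 1), so we consider approximation for nonnegative entries.

An *instance* consists of $N\ge2$, a weight and $N$ entries. The weight is classical, or is a nonzero nonnegative piecewise polynomial of bounded support. The entries are piecewise polynomials, nonnegative on the support of the weight. All coefficients, breakpoints and parameters are rational. The *size* is the sum of $N$, the bit length, the degrees, the absolute values of the breakpoints and, when present, $\alpha^{\pm1}$ and $\gamma^{\pm1}$. To compute $X$ *within a factor* $C$ is to return a number in $[X/C,CX]$. A randomized algorithm must do so with probability at least $3/4$.

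**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\beta>0$.*

*(a) If $\beta\le2$, a randomized algorithm computes $\langle\mathrm{perm}(\Psi)\rangle$ within a factor $1+\varepsilon$, in time polynomial in the size of the instance and in $1/\varepsilon$.*

*(b) If $\beta>2$, a randomized algorithm computes it within a factor $e^{(\beta-2)N/2}$ in polynomial time.*

*(c) If $\beta>2$, computing it within a factor $e^{c(\beta-2)N}$ is NP-hard. This holds for each fixed classical weight, with every $\psi_i$ the indicator of two intervals. It also holds for each fixed Jacobi weight with polynomial entries.*

Thus, unless RP = NP, arbitrary accuracy is attainable in polynomial time exactly when $\beta\le2$. Above the threshold, the logarithm of the best attainable factor has order $(\beta-2)N$. In particular, the exactly solvable symplectic class is intractable.

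The value $2$ is already visible on four ordered points of a line. Their distances satisfy Ptolemy's relation $d_{13}d_{24}=d_{12}d_{34}+d_{14}d_{23}$. The powers $\beta/2$ of these three products obey the triangle inequality exactly when $\beta\le2$. When it fails, a cluster of four points acts as a vertex of the six-vertex model in an ordered phase, and the rows of $\Psi$ can connect such clusters along any graph.

The closest earlier work is the following. Part (a) contains the approximation scheme of Jerrum, Sinclair and Vigoda for the permanent [5]. Its discrete version with equal rows follows from Anari, Liu, Oveis Gharan and Vinzant [6]. At $\beta=2$ the hyperdeterminant of [4] is a mixed discriminant, for which a deterministic factor $e^N$ is due to Gurvits and Samorodnitsky [7, 8].

Our proof of (a) adapts existing methods. Defects and annealing come from [5]; see [9] for recent progress on the permanent. We borrow three ideas from the approximation scheme for common bases of two matroids [10]: a recursive flow controlled by a quadratic potential, an adaptive order of exposure, and a variance inequality restricted to certain observables. We prove the versions needed here in full. For (c), the passage from maximum cut to the ordered six-vertex model follows Cai, Liu and Lu [11]. The new steps are the realization of that model inside (1), and the algorithm (b), which matches the resulting lower bound.

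Section II treats $\beta\le2$, and Section III proves both bounds for $\beta>2$. Section IV concludes. Appendix A proves the transport inequality used in Section II, and Appendix B reduces the integrals to finite sums.

## II. An approximation scheme for $\beta\le2$

By symmetry,
$$
\langle\mathrm{perm}(\Psi)\rangle=\frac{N!\,I}{Z_\omega(\beta,N)},\qquad I=\int|\Delta(T)|^\beta\prod_{i=1}^N\omega(T_i)\psi_i(T_i)\,dT_i,\tag{3}
$$
and $Z_\omega$ is the value of $I$ for $\psi_i=1$. If some $\omega\psi_i$ vanishes almost everywhere, then $I=0$. Otherwise, Appendix B and an affine change of variable reduce the approximation of $I$, for any $\beta$, to the following finite problem.

A set $E=E_1\sqcup\dots\sqcup E_N\subset[0,1]$ consists of $n$ distinct rational points with rational masses $a_e>0$. The points of $E_i$ have *colour* $i$, and $|E_i|\ge2$. A set is *rainbow* if its colours are distinct, and *perfect* if it is rainbow of size $N$. For $|S|=N$ put
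$$
F(S)=|\Delta(S)|^\beta\prod_{e\in S}a_e,\qquad z=\sum_{S\text{ perfect}}F(S).\tag{4}
$$
Let $q=F/z$ be the resulting law on perfect sets. Fix a polynomially bounded $R\ge1$ with $e^{-R}\le|\Delta(S)|\le1$ for all $N$-subsets $S$.

**Proposition 2.** *Let $0<\beta\le2$ be rational. In time polynomial in the bit length of (4) and in $1/\varepsilon$, one can compute $z$ within a factor $1+\varepsilon$ with probability at least $1-\varepsilon$, and sample from $q$ with total variation error at most $\varepsilon$.*

This implies Theorem 1(a). To prove it, consider the symmetric multilinear form on $\mathbb R^E$
$$
V(h_1,\dots,h_N)=\sum_{e_1,\dots,e_N\text{ distinct}}F(\{e_1,\dots,e_N\})\prod_kh_k(e_k).
$$
We identify a point with its indicator and write $u_i$ for the indicator of $E_i$. Among the arguments of $V$, a set stands for the list of its points, $u_J$ for the list $(u_j)_{j\in J}$, and $u_{\ne i}$ for $(u_j)_{j\ne i}$. We abbreviate $A\cup\{e\}$ to $A+e$. Set
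$$
\rho_{ij}=V(u_j,u_{\ne i})/z,\qquad r_i=\sum_j\rho_{ij}.
$$
Thus $\rho_{ij}>0$ measures the effect of replacing row $i$ by row $j$, and $\rho_{ii}=1$.

We use three tools, valid for $0\le\beta\le2$.

* **Signature.** For nonnegative $v_3,\dots,v_N$, the form $B=V(\cdot,\cdot,v_3,\dots,v_N)$ has at most one positive eigenvalue. Hence
$$
B(u,u)>0,\quad B(h,u)=0\quad\Longrightarrow\quad B(h,h)\le0.\tag{5}
$$
Indeed, for a positive function $F$ on all $N$-subsets, the theory of Lorentzian polynomials reduces this property to the case where $v_3,\dots,v_N$ are points [12, Sec. 2]. In that case $B(e,e')=w_ew_{e'}|e-e'|^\beta$ for $e\ne e'$, with $w\ge0$, and the diagonal vanishes. Schoenberg's theorem [13] gives $\sum_{e\ne e'}h_eh_{e'}|e-e'|^\beta\le0$ whenever $\sum h_e=0$; for $\beta=0$ this is immediate. The property follows.

* **Comparison of rows.** One has
$$
\rho_{ij}\rho_{jk}\le2\rho_{ik},\qquad\text{and hence}\qquad\rho_{ij}\le2r_i/r_j.\tag{6}
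$$
The case $i=j$ is trivial. Otherwise let $B$ be $V$ with all $u_l$, $l\ne i,j$, inserted. Write $u_i=\lambda u_j+p$ and $u_k=\lambda'u_j+p'$ with $p,p'$ orthogonal to $u_j$; here $\lambda,\lambda'\ge0$. Since $B(u_i,u_i)\ge0$, we have $-B(p,p)\le\lambda^2B(u_j,u_j)$, and similarly for $p'$. By (5) and Cauchy–Schwarz, $B(p,p')\le\lambda\lambda'B(u_j,u_j)$. Therefore
$$B(u_j,u_j)B(u_i,u_k)\le2B(u_i,u_j)B(u_j,u_k).$$
This is the first inequality, and summing over $k$ gives the second. The proof also applies when some colours are frozen at given points.

* **Transport.** Let $A$ be rainbow, $i$ a colour absent from $A$, and $J$ the set of the other absent colours. Let $\mathcal U(A,i)$ consist of the rainbow sets $U\supseteq A$ containing every colour except $i$. If $h\in\mathbb R^E$ satisfies $V(h,A,u_J)=0$, then every function $g$ on $\mathcal U(A,i)$ satisfies
$$
\Big(\sum_Ug(U)V(h,U)\Big)^2\le Q(h,A)\,\mathcal G(g,A),\tag{7}
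$$
where
$$
Q(h,A)=-\sum_{k\in J}V(h,h,A,u_{J\setminus k}),\qquad
\mathcal G(g,A)=\sum_{\substack{\{U,U'\}\subset\mathcal U(A,i)\\|U\cup U'|=N}}F(U\cup U')\big(g(U)-g(U')\big)^2 .
$$
The proof is in Appendix A.

### A. A Markov chain with one defect

Let $\Omega_0$ be the family of perfect sets. For $i\ne j$, let $\Omega_{ij}$ consist of the $N$-sets in which colour $i$ is missing, colour $j$ occurs twice and the others occur once. These *classes* partition a state space $\Omega$.

From $S\in\Omega$, choose uniformly a rainbow subset $U$ of size $N-1$. Then add a point $e\notin U$ with probability proportional to $F(U+e)$. Call this transition operator $P$.

Give each pair $(U,S)$ of this kind the weight $F(S)$. The total weight is $W=z\sum_ir_i$. The normalized marginal $\pi$ of $S$ is proportional to $F$ within each class, and
$$
\pi(\Omega_0)=Nz/W,\qquad\pi(\Omega_{ij})=\rho_{ij}z/W.\tag{8}
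$$
The operator $P$ is conditional expectation given $U$, followed by conditional expectation given $S$. It is therefore self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. For $G:\Omega\to\mathbb R$ and $g(U)=\mathbb E[G(S)\mid U]$,
$$
\mathcal D:=\sum_{(U,S)}F(S)\big(G(S)-g(U)\big)^2=W\,\langle G,(1-P)G\rangle_\pi .
$$
Let $\mathcal D(A,i)$ be the part of this sum with $U\in\mathcal U(A,i)$. Inserting $G(U\cup U')$ between $g(U)$ and $g(U')$ shows that $\mathcal G(g,A)\le2\mathcal D(A,i)$.

### B. The variance inequality

Call the masses *balanced* if $\rho_{ij}\le16$ for all $i,j$. Let $\Pi$ be the orthogonal projection that leaves $G$ unchanged on $\Omega_0$ and replaces it by its mean on each $\Omega_{ij}$.

**Lemma 3.** *For $0\le\beta\le2$ and balanced masses,*
$$
\boxed{\ \mathrm{Var}_\pi(\Pi G)\le230\,N^2\,\langle G,(1-P)G\rangle_\pi\ }\tag{9}
$$

*Proof.* We first treat the perfect sets. For a rainbow $A$, let $z_A$ be the weight of its perfect extensions, and $\bar G_A$ the mean of $G$ over them. If $|A|<N$, define $\rho^A$ and $r^A$ on the absent colours with $A$ frozen. Choose an absent colour $i=i(A)$ that maximizes $r^A_i$. By (6),
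$$
V(u_i,u_i,A,u_{J\setminus k})=\rho^A_{ki}z_A\le2z_A\qquad(k\in J).\tag{10}
$$
Form the tree with root $\emptyset$ in which the children of $A$ are the sets $A+e$, $e\in E_{i(A)}$. Orthogonality of martingale increments gives
$$
z\,\mathrm{Var}_q(G)=\sum_AI_A,\qquad I_A=\sum_{e\in E_{i(A)}}z_{A+e}(\bar G_{A+e}-\bar G_A)^2,
$$
where $A$ runs over the internal nodes.

Fix $A$ and $i=i(A)$. For $e\in E_i$ put $\bar g_e=z_{A+e}^{-1}\sum_{U\in\mathcal U(A,i)}g(U)V(e,U)$. Jensen's inequality gives
$$\sum_ez_{A+e}(\bar G_{A+e}-\bar g_e)^2\le\mathcal D(A,i).$$
Apply (7) to $h=e/z_{A+e}-e'/z_{A+e'}$, for which
$$Q(h,A)=\frac{2}{z_{A+e}z_{A+e'}}\sum_{k\in J}V(e,e',A,u_{J\setminus k}).$$
Summing over pairs and using (10), we get
$$
\frac1{z_A}\sum_{\{e,e'\}}z_{A+e}z_{A+e'}(\bar g_e-\bar g_{e'})^2\le4(N-1)\,\mathcal D(A,i).
$$
The left side is $z_A$ times the variance of $\bar g_e$. Hence $I_A\le8N\mathcal D(A,i)$.

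The nodes contained in a given $U$ form a path from the root. Only its last node can have $i(A)$ absent from $U$. The sums $\mathcal D(A,i(A))$ therefore have no terms in common, and
$$
z\,\mathrm{Var}_q(G)\le8N\mathcal D.\tag{11}
$$

Now let $i\ne j$. Write $\bar G_{ij}$ for the mean of $G$ on $\Omega_{ij}$, and $\mathcal D_i=\mathcal D(\emptyset,i)$. For any colour $l$, put $\bar g_{il}=(\rho_{il}z)^{-1}\sum_{U\in\mathcal U(\emptyset,i)}g(U)V(u_l,U)$. By Jensen's inequality,
$$
\rho_{ij}z(\bar G_{ij}-\bar g_{ij})^2\le\mathcal D_i,\qquad\rho_{ij}z(\bar G_\emptyset-\bar g_{ii})^2\le16\,\mathcal D_i .
$$
Apply (7) with $A=\emptyset$ and $h=u_i-u_j/\rho_{ij}$. Dropping nonpositive terms gives
$$Q(h,\emptyset)\le\frac{2z}{\rho_{ij}}\sum_{k\ne i}\rho_{kj}\le\frac{32Nz}{\rho_{ij}},$$
so $\rho_{ij}z(\bar g_{ii}-\bar g_{ij})^2\le64N\mathcal D_i$. Together,
$$
\rho_{ij}z(\bar G_{ij}-\bar G_\emptyset)^2\le3(64N+17)\mathcal D_i\le220N\mathcal D_i .\tag{12}
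$$
Since $\sum_i\mathcal D_i=\mathcal D$, equations (8), (11) and (12) give $W\,\mathbb E_\pi(\Pi G-\bar G_\emptyset)^2\le228N^2\mathcal D$. ∎

Inequality (9) yields convergence from suitable initial laws. Let $f=\Pi f$ have mean zero, and take $G=\sum_{s=0}^{2t-1}P^sf$. The spectral theorem gives
$$\langle G,(1-P)G\rangle\le\langle f,G\rangle,\qquad 2t\|P^tf\|^2\le\langle f,G\rangle.$$
By (9), $\langle f,G\rangle^2\le230N^2\|f\|^2\langle f,G\rangle$. Consequently, a law $\nu$ with density $1+f$ satisfies
$$
\|\nu P^t-\pi\|_{TV}\le\tfrac12\|P^tf\|\le6N\|f\|/\sqrt t .\tag{13}
$$

### C. The algorithm

We raise the index from $0$ to $\beta$. Let $L=\lceil4R\rceil$ and $\beta_l=l\beta/L$, and write $z_l,q_l$ for $z,q$ at index $\beta_l$. Then
$$
z_{l+1}/z_l=\mathbb E_{q_l}|\Delta(S)|^{\beta/L},\qquad\tfrac12\le|\Delta(S)|^{\beta/L}\le1.\tag{14}
$$
Multiplying all masses of one colour by a constant changes neither $q_l$ nor this ratio. At index $0$, the number $z_0$ is a product of total masses and $q_0$ is a product law. Normalizing each colour to mass one gives $\rho_{ij}\le1$.

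Stage $l=0,\dots,L-1$ starts with balanced masses and a sample of $q_l$. A *round* consists of $t$ steps of the chain at index $\beta_l$, after which we record the class of the state. If the state is perfect, we also record a coin toss with success probability $|\Delta(S)|^{\beta/L}$. The stage has three steps.

1. Perform $n_0$ rounds. From the recorded frequencies, estimate $z_{l+1}/z_l$ and the numbers
$$r_i\Big/\sum_kr_k=\pi(\Omega_0)/N+\sum_{j\ne i}\pi(\Omega_{ij}).$$
2. Perform further rounds until the first success, and pass that state to the next stage. Abort if $n_0$ rounds give no success.
3. Multiply the masses of colour $i$ by the estimate of $r_i/\sum_kr_k$.

The outputs are the final state, and the original $z_0$ times the product of the estimated ratios.

*Proof of Proposition 2.* Consider first an ideal run, in which every block of $t$ steps is replaced by a fresh sample of $\pi$. A successful state then has exactly the law $q_{l+1}$.

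For balanced masses, the probability of a perfect state, that of a success, and the numbers $r_i/\sum_kr_k$ are all at least $1/(16N^2)$. By Hoeffding's inequality, a polynomial $n_0$ makes all relative errors at most $\varepsilon/(10L)$ and avoids an abort, except with probability $\varepsilon/(4L)$ per stage.

Step 3 multiplies $\rho_{ij}$ by at most $4r_j/r_i$, so the new value is at most $8$ by (6). Passing to $\beta_{l+1}$ at most doubles it, by (14). Balance is thus maintained, and the ideal run succeeds with probability at least $1-\varepsilon/4$.

To compare the real and ideal runs, stop both if the masses become unbalanced. This event depends only on the record. Replace the blocks one at a time, in chronological order. The total variation distance between the runs is then at most the sum, over blocks, of $\mathbb E\|\nu P^t-\pi\|_{TV}$. Here $\nu$ is the conditional law of the current state given the record, in the ideal run.

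At the start of a stage, $\nu=q_l$ has density $\mathbf 1_{\Omega_0}/\pi(\Omega_0)$, so $\|f\|\le4\sqrt N$. Otherwise $\nu$ has density $\mathbb P(y\mid S)/\mathbb P(y)$, where $y$ is the last observation, so $\|f\|\le\mathbb P(y)^{-1/2}$. Both densities are fixed by $\Pi$. There are at most $N^2$ possible observations, whence $\mathbb E\|f\|\le4\sqrt N+N\le4N$.

By (13), each block contributes at most $24N^2/\sqrt t$. There are at most $2Ln_0$ blocks, so a polynomial $t$ makes the total at most $\varepsilon/4$. Computing transition probabilities to polynomially many bits adds an error of at most $\varepsilon/4$. ∎

**Example 1.** Let $\omega$ be the indicator of $N$ intervals of length $\eta$ centred at $1,\dots,N$. Let $\psi_i=A_{ij}\in\{0,1\}$ on the $j$th interval. Two eigenvalues share an interval with probability at most $\eta^\beta2^{\mathrm{poly}(N)}$. For $\eta=2^{-\mathrm{poly}(N)}$, the integer nearest to $\langle\mathrm{perm}(\Psi)\rangle$ is therefore $\mathrm{perm}(A)$. Exact evaluation is thus #P-hard for every $\beta>0$ [14].

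## III. The range $\beta>2$

The two bounds rest on the following facts.

* **Gurvits's inequality** [8]. For positive semidefinite $N\times N$ matrices $A_1,\dots,A_N$, the coefficient of $s_1\cdots s_N$ in $\det\sum_is_iA_i$ is at least
$$
\frac{N!}{N^N}\,\inf_{s>0}\frac{\det\sum_is_iA_i}{s_1\cdots s_N}.\tag{15}
$$
Note that $N^N/N!\le e^{N-1}$.

* **Onsager's inequality.** If real charges $\xi_v$ of sum zero sit at points $x_v$ with mutual distances at least $2r$, then
$$
\prod_{v<v'}|x_v-x_{v'}|^{\xi_v\xi_{v'}}\le r^{-\sum_v\xi_v^2/2}.\tag{16}
$$
To see this, spread each charge uniformly on a circle of radius $r$. The resulting neutral measure has nonnegative logarithmic energy.

* **Hardness of maximum cut** [15]. There is $c_0>0$ such that, for graphs of maximum degree three with $b$ edges, estimating the size of a maximum cut to additive error $c_0b$ is NP-hard.

### A. Approximation by hyperdeterminants

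We compare (4) with the same problem at $\beta=2$ and modified masses. Put $\sigma=\beta/2-1$ and $D(S)=\Delta(S)^2$. For $y\in\mathbb R^E$ write $y(S)=\sum_{e\in S}y_e$. Call $y$ a *majorant* if $\log D(S)\le y(S)$ for every perfect $S$. Majorants form a convex set containing $0$. For a majorant,
$$
\Xi(y):=\sum_{S\text{ perfect}}D(S)\prod_{e\in S}a_ee^{\sigma y_e}\ \ge\ z .
$$
The sum $\Xi(y)$ is a hyperdeterminant of the kind found in [4], and Proposition 2 applies to it. Let $q_y$ be its law on perfect sets, and $m_e=q_y(e\in S)$. The gap $\Gamma(y)=\log(\Xi(y)/z)$ satisfies $\Gamma(0)\le2\sigma R$. We show how to decrease it.

*A family of majorants.* For $\theta\in\mathbb R^E$, the Cauchy–Binet formula gives
$$
H(\theta):=\sum_{|S|=N}D(S)e^{\theta(S)}=\det\Big(\sum_{x\in E}e^{\theta_x}x^{j+k}\Big)_{0\le j,k<N}.
$$
The probabilities $D(S)e^{\theta(S)}/H(\theta)$ are principal minors of an orthogonal projection with diagonal $\mu_e=\partial_{\theta_e}\log H$. By Hadamard's inequality they are at most $\prod_{e\in S}\mu_e$. Hence
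$$
y^\theta_e=\log\mu_e-\theta_e+N^{-1}\log H(\theta)
$$
is a majorant. We choose $\theta$ by minimizing the convex function $\Phi(\theta)=\log H(\theta)-m\cdot\theta$.

**Lemma 4.** *If $\Phi(\theta)\le\inf\Phi+\tau$, then*
$$
\sigma\,m\cdot(y^\theta-y)\le-\Gamma(y)+\sigma(N-1+\tau).\tag{17}
$$

*Proof.* Put $w_e=a_ee^{\sigma y_e}$. Apply (15) to the moment matrices $A_i=\big(\sum_{x\in E_i}w_xx^{j+k}\big)_{j,k}$. The coefficient in question is $\Xi(y)$. Since $m$ sums to one on each colour,
$$
\inf\Phi\le\log\Xi(y)-m\cdot\log w+N-1=\mathrm{Ent}(q_y)+\mathbb E_{q_y}\log D+N-1 .
$$
Subadditivity of entropy over the colours gives $\mathrm{Ent}(q_y)\le-m\cdot\log m$. Also $m\cdot\log\mu\le m\cdot\log m$, since both vectors sum to $N$. Therefore
$$
m\cdot y^\theta=m\cdot\log\mu+\Phi(\theta)\le\mathbb E_{q_y}\log D+N-1+\tau .
$$
Finally, Jensen's inequality gives
$$-\Gamma(y)=\log\mathbb E_{q_y}\big(D(S)e^{-y(S)}\big)^\sigma\ge\sigma\big(\mathbb E_{q_y}\log D-m\cdot y\big).$$
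The last two inequalities imply (17). ∎

*Finding $\theta$.* We claim that the minimum of $\Phi$ on $[-K,K]^E$ exceeds $\inf\Phi$ by at most $n^2e^{2R-K}$. Adding a constant to $\theta$ does not change $\Phi$, so assume that its $N$th largest coordinate is $0$.

If $\theta_e>K$, every $S\not\ni e$ contains a point with $\theta\le0$. Exchanging that point for $e$ is at most $n$-to-one, which gives $1-\mu_e\le ne^{2R-\theta_e}$. If $\theta_e<-K$, every $S\ni e$ omits a point with $\theta\ge0$, and likewise $\mu_e\le ne^{2R+\theta_e}$. Since $\partial_e\Phi=\mu_e-m_e$, moving each coordinate in turn into $[-K,K]$ raises $\Phi$ by at most $ne^{2R-K}$. This proves the claim.

A polynomial $K$ therefore suffices. Estimate $m$ by sampling from $q_y$. An error $\delta$ in $\ell^1$ changes $\Phi$ by at most $K\delta$ on the box. Projected gradient descent then finds a $\theta$ as in Lemma 4 in polynomial time, with any prescribed inverse polynomial failure probability. On the box, $\|y^\theta\|_\infty\le Y$ for a polynomially bounded $Y$.

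*Proof of Theorem 1(b).* Take $\tau=1/10$ and $\eta=\min\{1,\tau/(2\sigma N^2Y^2)\}$. Starting from $y=0$, repeat the Frank–Wolfe step $y'=(1-\eta)y+\eta y^\theta$. All iterates are majorants with $\|y\|_\infty\le Y$. Hoeffding's lemma and (17) give
$$
\Gamma(y')\le\Gamma(y)+\eta\sigma\,m\cdot(y^\theta-y)+2(\eta\sigma NY)^2\le(1-\eta)\Gamma(y)+\eta\sigma(N-1+2\tau).
$$
After $\lceil\eta^{-1}\log(2R/\tau)\rceil$ steps we obtain
$$
\boxed{\ z\le\Xi(y)\le e^{(\beta/2-1)(N-1+3\tau)}\,z\ }\tag{18}
$$
Estimate $\Xi(y)$ by Proposition 2, keeping the combined logarithmic error of estimation, rounding and discretization below $\sigma\tau$. The error in $\log I$ then lies in $[-\sigma\tau,\sigma(N-1+4\tau)]$. The same holds for $\log Z_\omega$. The logarithm of the ratio (3) therefore has error at most $\sigma(N-1+5\tau)\le\sigma N$. ∎

### B. Hardness through the six-vertex model

We now prove Theorem 1(c). Put
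$$
s=3^{\beta/2},\qquad\kappa=\log\frac{2^\beta}{1+s}\ \ge\ \frac{\beta-2}{2}\log\frac43 .\tag{19}
$$
The inequality follows from $1+s\le4\cdot3^{\beta/2-1}$. Fix an even integer $\ell$ with $\kappa\ell\ge4\beta/c_0$.

Take a graph of maximum degree three with $b$ edges. Let $k^*$ be the least number of edges left uncut by a bipartition. Set $M=\ell b$ and $N=2M$. All limits below are for $b\to\infty$, with $\beta,\ell,\omega$ fixed.

**Clusters.** For $v=1,\dots,M$ let $x_v=\frac14+\frac v{4M}$. Cluster $v$ has four *sites* $x_v+j\delta$, $j=1,2,3,4$, where $\delta=N^{-4}$. Each has mass
$$a_v=\prod_{v'\ne v}|x_v-x_{v'}|^{-2\beta}.$$
We shall split the $2N$ sites into $N$ pairs, which are the colours. A perfect set occupies one site of each pair.

Let $S_v\subseteq\{1,2,3,4\}$ be the occupied sites of cluster $v$. The charges $\xi_v=|S_v|-2$ have sum zero. Put $\varphi(S_v)=\prod_{j<k\in S_v}(k-j)^\beta$. Distances between different clusters are $|x_v-x_{v'}|(1+O(N^{-3}))$, and $\binom{\xi+2}2=1+\frac32\xi+\frac12\xi^2$. Hence, uniformly in $S$,
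$$
F(S)=(1+o(1))\,C\prod_{v<v'}|x_v-x_{v'}|^{\beta\xi_v\xi_{v'}}\prod_v\delta^{\beta\xi_v^2/2}\varphi(S_v),
$$
where $C=\delta^{\beta M}\prod_{v<v'}|x_v-x_{v'}|^{-4\beta}$. By (16) with $r=1/(8M)$,
$$
F(S)\le(1+o(1))\,C\prod_v(4N^{-3})^{\beta\xi_v^2/2}\,\varphi(S_v),\tag{20}
$$
with asymptotic equality when all charges vanish. Charged clusters are suppressed. A neutral cluster has two occupied sites out of four, which is the ice rule.

**Chains.** Assign a chain of $\ell$ clusters to each edge of the graph. Pair site 2 of a cluster with site 3 of the next, and site 4 with site 1 of the next. Four *ports* remain unpaired: sites 1 and 3 of the first cluster, and sites 2 and 4 of the last.

For a prescribed set $X$ of occupied ports, let $\mathsf w(X)$ be the product in (20) over one chain, summed over its internal pairs. Terms with a charged cluster contribute $o(1)$. The neutral terms are as follows.

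If $X=\{1,3\}$ or $X=\{2,4\}$, every cluster is in that same state and the weight is $2^{\beta\ell}$. Call these two values of $X$ *ordered*. In any other neutral term, each cluster has one odd and one even site occupied. Their weights form the matrix
$$
\mathsf T=\begin{pmatrix}\varphi(\{1,2\})&\varphi(\{1,4\})\\ \varphi(\{2,3\})&\varphi(\{3,4\})\end{pmatrix}=\begin{pmatrix}1&s^2\\1&1\end{pmatrix}.
$$
Occupying site 2 forces site 1 in the next cluster, and occupying site 4 forces site 3. The chain weights are thus the entries of
$$
\mathsf T^\ell=\begin{pmatrix}t_+&s\,t_-\\t_-/s&t_+\end{pmatrix},\qquad t_\pm=\tfrac12\big((1+s)^\ell\pm(1-s)^\ell\big).
$$
Put $\hat{\mathsf w}=2^{-\beta\ell}\mathsf w$. Since $\ell$ is even, for large $b$ we have
$$
\begin{aligned}
1\le\hat{\mathsf w}(X)&\le2&&\text{for ordered }X,\\
\hat{\mathsf w}(X)&\le2s\,e^{-\kappa\ell}&&\text{for all other }X,\\
\hat{\mathsf w}(X)&\ge\tfrac12e^{-\kappa\ell}&&\text{for }X=\{1,2\},\{3,4\}.
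\end{aligned}\tag{21}
$$

**Wiring.** In the chain of an edge, give one endpoint the *entrance* 1 and the *exit* 4. Give the other endpoint the entrance 2 and the exit 3. Order the edges at each vertex cyclically, and pair its exit on each edge with its entrance on the next. This defines the last $2b$ colours. Such a pair has spin $+$ if its entrance is occupied, and spin $-$ otherwise.

Given a bipartition, let all pairs of a vertex carry the sign of its side. Cut edges then have ordered chains, and uncut edges have $X=\{1,2\}$ or $\{3,4\}$.

Conversely, take any choice of the $2b$ spins. At an ordered chain, the adjacent pairs of one endpoint have a common spin, and those of the other endpoint have the opposite spin. Since degrees are at most three, any two chains at a vertex are adjacent to a common pair. All ordered chains at a vertex therefore assign it the same sign. These signs extend to a bipartition cutting every edge with an ordered chain. So at least $k^*$ chains are not ordered.

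Summing over the $4^b$ spin choices and using (20) and (21), we find
$$
\boxed{\ (1+o(1))\,2^{-b}e^{-\kappa\ell k^*}\le\frac{z}{C\,2^{\beta\ell b}}\le(1+o(1))\,(8s)^be^{-\kappa\ell k^*}\ }\tag{22}
$$

**Entries.** It remains to realize the atoms with a classical weight. Such a weight is positive and Lipschitz on $[\frac18,\frac34]$. The masses satisfy $1\le a_v\le e^{O(N\log N)}$. Moving each site by at most $N^{-7}$ changes every $F(S)$ by a factor $1+o(1)$. The lengths and coefficients below are rounded to rationals with relative error $O(N^{-2})$.

For indicators, replace each site $x$ of cluster $v$ by an interval starting at $x$, of length $2^{-N^2}a_v/\omega(x)$. Let $\psi_i$ be the indicator of the two intervals of colour $i$. Then $I=(1+o(1))2^{-N^3}z$.

For a Jacobi weight and polynomial entries, put $d=N^{17}$. Let $\psi_i(T)$ be the sum, over the two sites $x$ of colour $i$, of
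$$\frac{a_v}{\omega(x)}\big(1-(T-x)^2\big)^d .$$
Restricting each term to $|T-x|\le N^{-7}$ gives $(1+o(1))C_d^Nz$, where $C_d=\int_{|t|\le N^{-7}}(1-t^2)^d\,dt$. This is at least $e^{-O(N^2\log N)}$. Since $|\Delta|\le1$, the omitted part is at most $e^{-N^3+O(N^2\log N)}$, which is negligible.

Both instances have polynomial size. All normalizing factors, including $Z_\omega$, can be computed within a factor $2$ in polynomial time. As $\log(8s)<1.6\,\beta$, equation (22) yields a computable number $\Lambda$ with
$$
\big|\log\langle\mathrm{perm}(\Psi)\rangle-\Lambda+\kappa\ell k^*\big|\le2\beta b
$$
for large $b$. An approximation within the factor $e^{c_0\kappa N/4}=e^{c_0\kappa\ell b/2}$ then determines $k^*$ to within
$$\frac{c_0b}2+\frac{2\beta b}{\kappa\ell}\le c_0b .$$
This is NP-hard. By (19), Theorem 1(c) holds with $c=\frac{c_0}8\log\frac43$. ∎

**Example 2.** A chaotic cavity with ideal leads of $N_1$ and $N_2$ channels has $N=\min(N_1,N_2)$ transmission eigenvalues. They follow the Jacobi law with $\gamma=1$ and $\alpha=\frac\beta2(|N_1-N_2|+1)$ [3, 4]. For $\beta=1,2$, Theorem 1(a) approximates any moment $\langle T_1^{\lambda_1}\cdots T_N^{\lambda_N}\rangle$ in time polynomial in $N_1+N_2+|\lambda|$ and $1/\varepsilon$. For $\beta=4$ and equal leads, $\omega(T)=T$ and $\kappa=\log\frac85$. Averages of products of nonnegative polynomials $\psi_i(T_i)$ are then NP-hard to compute within a factor $(8/5)^{c_0N/4}$.

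## IV. Conclusions

For nonnegative piecewise polynomial entries and the weights considered here, averaged permanents admit an efficient approximation scheme exactly when $\beta\le2$, unless RP = NP. Beyond that value, a single unitary hyperdeterminant with suitably modified entries approximates the integral (3) within $e^{(\beta-2)N/2}$. No polynomial-time method improves the order of this exponent, under the same assumption.

Two questions remain. The best constant in the exponent is not determined. Also, our hard instances use entries with two peaks, so the complexity of approximating pure monomial averages of large degree for $\beta>2$ is not settled here.

## Appendix A: The transport inequality

Write $\mathcal L(h,A)=\sum_{U\in\mathcal U(A,i)}g(U)V(h,U)$. We prove by induction on $|J|$ that
$$
2\mathcal L(h,A)\le Q(h,A)+\mathcal G(g,A).\tag{A1}
$$
Applying (A1) to all real multiples of $g$ gives (7). If $J$ is empty, the only set is $U=A$, and all three terms vanish.

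Otherwise choose $k\in J$. Put $J'=J\setminus k$ and $B=V(\cdot,\cdot,A,u_{J'})$. We have $B(h,u_k)=0$, and $B(e,e')>0$ for distinct $e,e'\in E_k$. The discrete Poisson equation
$$
\sum_{e'\in E_k}B(e,e')(\phi_e-\phi_{e'})=B(h,e)\qquad(e\in E_k)
$$
therefore has a solution $\phi$ supported on $E_k$. Adding a multiple of $u_k$, we arrange that $B(\phi,u_k)=0$. Define
$$
h^e=h+\sum_{e'\in E_k}(\phi_{e'}-\phi_e)\,e' .
$$
Then $B(h^e,e)=0$, so the induction hypothesis applies to $(h^e,A+e)$.

*The cost of this step.* The energy of $\phi$ is
$$
\mathcal E=\sum_{\{e,e'\}}B(e,e')(\phi_e-\phi_{e'})^2=B(h,\phi).
$$
Expanding the squares gives $\mathcal E\ge-B(\phi,\phi)$. By (5),
$$0\ge B(h+\phi,h+\phi)=B(h,h)+2\mathcal E+B(\phi,\phi).$$
Hence
$$
\mathcal E\le-B(h,h).\tag{A2}
$$

*The remaining potential.* For $j\in J'$ put $C=V(\cdot,\cdot,\cdot,A,u_{J'\setminus j})$. In the expansion of $\sum_eC(h^e,h^e,e)$, the terms linear in $\phi$ cancel by antisymmetry. Thus
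$$
\sum_eC(h^e,h^e,e)=C(h,h,u_k)+\sum_{e,e',e''}(\phi_{e'}-\phi_e)(\phi_{e''}-\phi_e)\,C(e,e',e'').
$$
The coefficients $C(e,e',e'')$ are symmetric and nonnegative. The cyclic sum of $(\phi_{e'}-\phi_e)(\phi_{e''}-\phi_e)$ is half the sum of the three squared differences. The last sum is therefore nonnegative. Summing over $j$ and using (A2), we get
$$
\sum_eQ(h^e,A+e)\le Q(h,A)+B(h,h)\le Q(h,A)-\mathcal E.\tag{A3}
$$

*The induction.* Let $X$ run over the rainbow extensions of $A$ by the colours in $J'$. The definition of $h^e$ gives
$$
\mathcal L(h,A)=\sum_e\mathcal L(h^e,A+e)+\sum_X\sum_{\{e,e'\}}F(X+e+e')(\phi_e-\phi_{e'})\big(g(X+e)-g(X+e')\big).
$$
Twice the last sum is at most $\mathcal E+\mathcal G_k$, where $\mathcal G_k$ is the part of $\mathcal G(g,A)$ in which $U,U'$ differ in colour $k$. Moreover,
$$\mathcal G(g,A)=\mathcal G_k+\sum_e\mathcal G(g,A+e).$$
The induction hypothesis and (A3) now give (A1). ∎

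## Appendix B: From integrals to finite sums

Fix $\beta>0$ and a row $f=\omega\psi_i$ that is not zero almost everywhere. Given $\delta\in(0,1)$, we construct a finite atomic measure $\nu$ such that
$$
\int|p|^\beta d\nu=(1+O(\delta))\int|p|^\beta f\,dx\tag{B1}
$$
for every real polynomial $p$ of degree less than $N$. As a function of one variable, $\Delta$ is such a polynomial. Replacing the rows one at a time therefore changes $I$ by a factor $(1+O(\delta))^N$.

Below, $L_1,L_2,\dots$ are polynomially bounded in the size and $1/\delta$. Normalize $p$ so that its largest coefficient has modulus one. On an interval $J$, Markov's inequality gives $|p'|\le2N^2\max_J|p|/|J|$. Hence
$$
\frac1{|J|}\int_J|p|^\beta\ge\frac{\max_J|p|^\beta}{2^{\beta+2}N^2}.\tag{B2}
$$

1. *A lower bound.* Let $\Sigma$ consist of the breakpoints, the finite endpoints of the support, and the real parts of the roots of all nonzero polynomial pieces. It can be located to polynomially many bits in polynomial time. The support of $f$ contains an interval $J\subset[-L_1,L_1]$ whose length and distance from $\Sigma$ are at least $2^{-L_1}$. Factoring the pieces gives $f\ge2^{-L_2}$ on $J$. Lagrange interpolation gives $\max_J|p|\ge2^{-L_3}$. By (B2), $\int|p|^\beta f\ge2^{-L_4}$ uniformly in $p$.

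2. *Truncation.* We have $|p(x)|\le N(1+|x|)^N$. The weights have bounded support or exponential decay, and their endpoint singularities have the form $x^{\alpha-1}$ or $(1-x)^{\gamma-1}$. So we can discard $|x|>L_5$, and rational neighbourhoods of $\Sigma$ of radius about $2^{-L_6}$, losing at most $\delta2^{-L_4}$.

3. *Step functions.* On what remains of the support, $|f'/f|\le L_7(1+1/\mathrm{dist}(x,\Sigma))$. The integral of this bound is polynomially bounded. A subdivision refined geometrically towards $\Sigma$ therefore gives polynomially many rational intervals, on each of which $f$ is within a factor $1+\delta$ of a rational constant.

4. *Atoms.* Cut each interval into $n_1\ge2$ equal cells, and move the mass of each cell to a rational point inside it. The function $|p|^\beta$ has at most $2N$ monotone pieces, so its variation is at most $2N$ times its maximum. By (B2), the relative error is at most $2^{\beta+3}N^3/n_1$, which is below $\delta$ for a polynomial $n_1$.

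This proves (B1). The points in the last step are free within their cells, so the atoms of all rows can be chosen distinct. The construction takes time polynomial in the size and $1/\delta$.
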